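# A short proof of the minimum input theorem for structural descriptor systems with forbidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terasaki and Sato determined the least positive number of inputs that makes a regular descriptor system structurally R-controllable when some equations may not receive an input, provided that this is possible. We give a short, self-contained proof of their formula. The main step is a count of algebraically independent parameters, which replaces the graph-theoretic controllability criterion quoted in their proof. The same argument decides when the problem has a solution. A system of two equations shows that their condition for this is sufficient but not necessary, and we prove the corrected equivalence. The proof also gives an algorithm with the same time bound as theirs.

*Index Terms:* structural controllability, descriptor system, forbidden nodes, matching, algebraic independence

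## I. Introduction

Structural controllability [1] is a property of the zero pattern of a system, so it can guide the placement of inputs when the coefficients are unknown. This paper concerns the descriptor system

$$F\dot x(t)=Ax(t)+Bu(t), \tag{1}$$

where $F,A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $F$ may be singular. The minimal controllability problem MCP0 asks for a matrix $B$ with the fewest columns that makes (1) structurally controllable. Earlier results fall into two groups.

- Without restrictions on $B$, MCP0 was solved in [2] for $F=I_n$ and in [3] for descriptor systems.
- With forbidden nodes, that is, rows of $B$ required to vanish, Olshevsky [4, Prop. 3.3] characterized feasibility for $F=I_n$. Zhang and Zhou [5, Thm. 3] showed, for numerically given state-space systems, that a feasible restriction does not increase the number of inputs. Terasaki and Sato [6] treated structural descriptor systems and gave an existence condition, the optimal value, and an algorithm.

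The proof in [6] quotes Murota's controllability criterion [7], which contains the algebraic difficulty. It then compares the Dulmage–Mendelsohn (DM) decompositions of the system with and without inputs. We work directly with a left null vector of $[A-zF\mid B]$ and need neither step.

For a regular pencil $A-sF$, algebraically independent nonzero entries, and $m\ge1$, our contributions are the following.

- We prove a necessary and sufficient condition for a solution to exist (Theorem 1). It contains the "if" part of [6, Thm. 1]. The "only if" part of that theorem is false as stated, and Section IV-A gives a counterexample.
- We prove the formula for the optimal value [6, Thm. 2] with no additional hypothesis (Theorem 2). Beyond elementary algebra, Theorems 1 and 2 use only the fact that a field generated over $\mathbb Q$ by $q$ elements has transcendence degree at most $q$.
- We obtain the time bound of [6, Thm. 4] for an algorithm that tests the corrected condition (Theorem 3).

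The key step, Lemma 2, is an instance of the familiar method of dimension counting, written in the language of algebraic independence used in [7]. Short proofs of the state-space controllability theorem were given in [8]–[10], and [11] approaches the generic rank test through common factors of maximal minors. The reachability condition that repairs [6, Thm. 1] already appears, for a given set of actuated equations, in [3, Thm. 2] and [6, Cor. 1].

Section II fixes the graph terminology and Section III states the problem. Section IV contains the proofs and the algorithm, and Section V concludes.

## II. Basic concepts of graph theory

In a directed graph, a node is *reachable* from another if a directed path, possibly of length zero, leads to it. A *component* is a strongly connected component. We write $C\preceq C'$ if the component $C$ is reachable from $C'$. Loops count as cycles, so an arc lies on a cycle exactly when its ends lie in one component.

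A node set is *closed* if no arc enters it from outside. A closed set is a union of components, and none of its nodes is reachable from outside.

The bipartite graph $G_Q$ of a matrix $Q$ joins row $i$ to column $j$ when $Q_{ij}\neq0$. A *matching* is a set of edges with no common ends, and it *covers* those ends. The largest size of a matching is denoted by $\nu(G_Q)$.

The next result is needed only for the running time.

**Proposition 1** (Hopcroft and Karp [12]). *In a bipartite graph with $N$ nodes and $L$ edges, any matching can be turned into a maximum matching by augmenting paths in $O((N+L)\sqrt N)$ time. Covered nodes remain covered.*

The algorithm is usually started from the empty matching, but its analysis applies to any start. Each linear-time phase lengthens the shortest augmenting path, so after $\lceil\sqrt N\rceil$ phases at most $\sqrt N$ augmentations remain.

## III. Problem settings

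Put $P(s):=A-sF$. As in [6], the pencil is assumed to be regular:

$$\det P(s)\not\equiv0. \tag{2}$$

R-controllability of (1) is then equivalent [13] to

$$\operatorname{rank}[P(z)\mid B]=n\quad\text{for all }z\in\mathbb C. \tag{3}$$

The nonzero entries of $F$, $A$, and $B$ are called *parameters*. Throughout, the matrices are *generic*, meaning that the parameters are jointly algebraically independent over $\mathbb Q$. Following [3], [6], the system is *structurally controllable* if (3) holds for generic matrices.

Index the equations by $R=\{1,\dots,n\}$. Let $\mathcal F\subseteq R$ be the set of *forbidden* indices, and call the others *allowed*. The problem is

$$\begin{cases}\text{minimize}& m\ge1\ \text{ over generic } B\in\mathbb R^{n\times m}\\ \text{subject to}&\text{I) condition (3) holds},\\ &\text{II) the forbidden rows of }B\text{ are zero}.\end{cases} \tag{4}$$

The value $m=0$ is also excluded in [6]. We return to it in Section IV-B.

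Our running example is

$$F=\begin{bmatrix}f&0\\0&0\end{bmatrix},\qquad A=\begin{bmatrix}a_1&a_2\\0&a_3\end{bmatrix},\qquad \mathcal F=\{1\}, \tag{5}$$

in which only the algebraic equation may receive an input.

## IV. Analysis and algorithm

By (2), some term of $\det P(s)$ is nonzero. We may therefore renumber the state variables so that

$$P_{ii}(s)\not\equiv0\quad\text{for all }i\in R. \tag{6}$$

This does not affect Problem (4).

Let $D$ be the directed graph on $R$ with an arc $j\to i$ whenever $P_{ij}(s)\not\equiv0$. The arc is an *s-arc* if $F_{ij}\ne0$. By (6), every node has a loop. An *s-component* is a component containing both ends of an s-arc. It is *maximal* if it is maximal for $\preceq$ among the s-components.

These are the notions of [6] in different notation. The diagonal is a perfect matching of $G_{A-sF}$, and identifying the ends of each matched edge in the auxiliary graph of [6] gives $D$. Thus the components of $D$ are the consistent DM components of $G_{A-sF}$, with the same order.

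Write $P_I(s)$ for the principal submatrix of $P(s)$ indexed by $I$. We first record two standard consequences of the determinant expansion (cf. [7] and [11, Lemma 3]).

**Lemma 1.**

1. *Let $Q$ be $A$ or $[A\mid B]$. A set of rows of $Q$ is linearly independent if and only if some matching of $G_Q$ covers it.*
2. *Let $I$ be a nonempty closed set of $D$. Then $\det P_I(z)=0$ for some $z\in\mathbb C$ if and only if $I$ contains an s-component.*

*Proof.* When a minor is fully expanded, distinct terms are distinct monomials in the parameters, so nothing cancels. Hence a minor of $Q$ is nonzero exactly when its rows can be matched to its columns. This gives 1).

The terms of $\det P_I(s)$ come from covers of $I$ by disjoint cycles. The loops form such a cover, and any cycle in $I$ can be completed to one by loops. Thus $\det P_I(s)$ is a nonzero polynomial, and it has positive degree exactly when some cycle in $I$ contains an s-arc. Since $I$ is a union of components, 2) follows. ∎

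The next lemma is the main step.

**Lemma 2.** *Let $z\in\mathbb C$ and $y\in\mathbb C^n$ be nonzero, with $y^\top[P(z)\mid B]=0$. Then $I:=\{i\mid y_i\ne0\}$ is closed in $D$, and the rows of $B$ indexed by $I$ are zero.*

*Proof.* Scale $y$ so that one entry equals $1$. Let $p$ be the number of parameters. Let $k$ be the number of columns of $[P(s)\mid B]$ that have a nonzero entry in some row of $I$. Each such column gives an equation

$$\sum_{i\in I}y_i(A_{ij}-zF_{ij})=0\qquad\text{or}\qquad\sum_{i\in I}y_iB_{ij}=0 .$$

Some parameter occurs in this equation with the nonzero coefficient $y_i$ or $-zy_i$. Solve for that parameter.

Different columns share no parameter. Hence all $p$ parameters lie in the field generated over $\mathbb Q$ by the $p-k$ parameters not solved for, the number $z$, and the other $|I|-1$ nonzero entries of $y$. Algebraic independence gives

$$p\le(p-k)+1+(|I|-1),\qquad\text{that is,}\qquad k\le|I|.$$

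By (6), the $|I|$ columns of $P(s)$ indexed by $I$ are among these $k$ columns. Every other column of $[P(s)\mid B]$ therefore vanishes on $I$, which is the claim. ∎

### A. Existence of a solution to Problem (4)

**Theorem 1.** *Under assumption (2), Problem (4) has a solution if and only if both of the following hold.*

- *a′) Every maximal s-component is reachable in $D$ from an allowed node.*
- *b) Some matching of $G_A$ covers the rows in $\mathcal F$.*

*In that case, each matching $M$ as in b) yields a feasible matrix $B_M$ with $\max\{n-|M|,1\}$ columns.*

*Proof.* Let $B$ be feasible. By I) and II), the forbidden rows of $P(z)$ are linearly independent for every $z$. Taking $z=0$ gives b), by Lemma 1.

Given an s-component, let $I$ be the closed set of all nodes from which it is reachable. The rows of $P(z)$ indexed by $I$ vanish outside $P_I(z)$, so by Lemma 1 they are dependent for some $z$. Hence $I\not\subseteq\mathcal F$, which gives a′).

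Conversely, assume a′), and let $M$ be as in b). The rows $i_1,\dots,i_d$ not covered by $M$ are allowed, and $d=n-|M|$. Let $B_M$ be the generic matrix with $\max\{d,1\}$ columns whose nonzero positions are

$$(i_l,l)\ \text{ for }1\le l\le d,\qquad (i,1)\ \text{ for }i\notin\mathcal F. \tag{7}$$

Its nonzero rows are exactly the allowed ones, so II) holds. The matching $M$ and the edges $(i_l,l)$ together cover all rows of $[A\mid B_M]$. Thus (3) holds at $z=0$, by Lemma 1.

Suppose that (3) fails at some $z\neq0$. Let $I$ be the support of a nonzero left null vector of $[P(z)\mid B_M]$, so that $\det P_I(z)=0$. By Lemma 2, $I$ is closed and $I\subseteq\mathcal F$. By Lemma 1, $I$ contains an s-component. That component is reachable from a maximal s-component and hence, by a′), from an allowed node. This is impossible for a closed subset of $\mathcal F$. ∎

In place of a′), [6, Thm. 1] has the condition

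- a) Every maximal s-component contains an allowed node.

Condition a) implies a′), so Theorem 1 includes the sufficiency of a) and b). The two conditions coincide when no arc enters a maximal s-component from outside. In particular, they coincide when $F$ is nonsingular, because a nonzero term of $\det F$ then puts an s-arc in every component.

In general, however, a) is not necessary. In example (5), $D$ consists of two loops and the arc $2\to1$. The only s-component is $\{1\}$, and it is forbidden, so a) fails. Yet $B=[0\ \ b]^\top$ is feasible, since the last two columns of

$$[P(z)\mid B]=\begin{bmatrix}a_1-zf&a_2&0\\0&a_3&b\end{bmatrix}$$

have determinant $a_2b\ne0$ for every $z$. The proof in [6] overlooks that an input can reach a maximal s-component through components without s-arcs. Consequently, Algorithm 3 of [6] rejects this feasible instance.

### B. Optimal value of Problem (4)

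Let $m^*$ be the optimal value of the matching problem

$$\text{maximize }|M|\quad\text{over matchings }M\text{ of }G_A\text{ that cover }\mathcal F. \tag{8}$$

**Theorem 2.** *Under assumption (2), if Problem (4) has a solution, then its optimal value is*

$$n_D=\max\{n-m^*,1\}. \tag{9}$$

*Moreover, $m^*=\operatorname{rank}A=\nu(G_A)$.*

*Proof.* The forbidden rows of $A$ are independent, so they extend to a set of $\operatorname{rank}A$ independent rows. By Lemma 1, some matching covers this set, and no matching is larger. Hence $m^*=\operatorname{rank}A=\nu(G_A)$.

Every feasible $B$ satisfies $n=\operatorname{rank}[A\mid B]\le m^*+m$ and $m\ge1$. By Theorem 1, the resulting lower bound is attained by $B_M$ when $|M|=m^*$. ∎

The identity $m^*=\nu(G_A)$ is a classical property of matchings [14], and [6, Thm. 3] derives it by alternating paths. It shows that forbidden equations affect only whether a solution exists. In example (5), $m^*=2$ and $n_D=1$, and (7) gives $B=[0\ \ b]^\top$.

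If $m=0$ were admitted, it would be feasible exactly when $\det P(s)$ has no root. By Lemma 1, this means that there is no s-component. In all other feasible cases, (9) would be unchanged.

### C. Algorithm for Problems (4) and (8)

The proofs above give the following procedure.

> **Algorithm 1.**
>
> 1. Find a perfect matching of $G_{A-sF}$. Form $D$ and its components.
> 2. Search $D$ from the allowed nodes. If some s-component is not reached, report that (4) is infeasible and stop.
> 3. Find a maximum matching of $G_A$ restricted to the forbidden rows. If it does not cover $\mathcal F$, report that (4) and (8) are infeasible and stop.
> 4. Augment this matching to a maximum matching $M$ of $G_A$.
> 5. Output the nonzero positions (7) of $B_M$.

**Theorem 3.** *Assume (2), and let $V$ and $E$ be the node and edge sets of $G_{A-sF}$. In $O(|V|+|E|\sqrt{|V|})$ time, Algorithm 1 returns an optimal solution to Problem (4) or correctly reports infeasibility. Steps 3 and 4 alone solve Problem (8).*

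*Proof.* Every s-component is reachable from a maximal one, so Step 2 tests a′). Step 3 tests b). Augmentation keeps $\mathcal F$ covered, so $M$ is optimal for (8). By Theorems 1 and 2, $B_M$ is optimal for (4).

We have $|V|=2n$ and, by (6), $|E|\ge n$. The three matching computations therefore take $O(|E|\sqrt{|V|})$ time by Proposition 1. The components and the search take linear time [15], and (7) lists at most $2n$ positions. ∎

## V. Conclusion

For regular generic descriptor systems, we have derived the minimum input formula of Terasaki and Sato, a corrected existence condition, and their time bound directly from the rank test. The value $z=0$ determines how many inputs are needed. At every other $z$, a parameter count shows that a left null vector vanishes on all actuated rows. A single input attached to every allowed equation therefore handles all these values whenever the problem is feasible. The count relies on the algebraic independence of all nonzero entries, so systems with dependent parameters are outside its scope.

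## References

Statements from [3]–[6] and [11] are quoted and numbered as in the arXiv versions.

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, pp. 201–208, 1974.

[2] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, pp. 167–173, 2011.

[3] S. Terasaki and K. Sato, "Minimal controllability problems on linear structural descriptor systems," *IEEE Trans. Autom. Control*, vol. 67, pp. 2522–2528, 2022. arXiv:2011.04159.

[4] A. Olshevsky, "Minimum input selection for structural controllability," in *Proc. American Control Conference*, 2015. arXiv:1407.2884.

[5] Y. Zhang and T. Zhou, "Input matrix construction and approximation using a graphic approach," arXiv:1806.03475, 2018.

[6] S. Terasaki and K. Sato, "Minimal controllability problem on linear structural descriptor systems with forbidden nodes," *IEEE Trans. Autom. Control*, vol. 69, pp. 527–534, 2024. arXiv:2112.07124.

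[7] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[8] K. Glover and L. M. Silverman, "Characterization of structural controllability," *IEEE Trans. Autom. Control*, vol. 21, pp. 534–537, 1976.

[9] S. Hosoe and K. Matsumoto, "On the irreducibility condition in the structural controllability theorem," *IEEE Trans. Autom. Control*, vol. 24, pp. 963–966, 1979.

[10] A. Linnemann, "A further simplification in the proof of the structural controllability theorem," *IEEE Trans. Autom. Control*, vol. 31, pp. 638–639, 1986.

[11] M. N. Belur and S. Sivasubramanian, "Structural controllability: an undirected graph approach," arXiv:1006.5207, 2010.

[12] J. E. Hopcroft and R. M. Karp, "An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs," *SIAM J. Comput.*, vol. 2, pp. 225–231, 1973.

[13] E. L. Yip and R. F. Sincovec, "Solvability, controllability, and observability of continuous descriptor systems," *IEEE Trans. Autom. Control*, vol. 26, pp. 702–707, 1981.

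[14] N. S. Mendelsohn and A. L. Dulmage, "Some generalizations of the problem of distinct representatives," *Canad. J. Math.*, vol. 10, pp. 230–241, 1958.

[15] R. Tarjan, "Depth-first search and linear graph algorithms," *SIAM J. Comput.*, vol. 1, pp. 146–160, 1972.
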